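\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\orb}{\eta_\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\meas}{meas}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\medskip}

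\title{\large\bf Recovering Nominal Motions by Static Feedback:\\ A Sliding Lattice Approach to Robust Orbital Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}---The recovery of nominal closed-loop motions under bounded matched perturbations is studied for smooth control-affine systems with a full-rank input matrix. Integral sliding modes and disturbance observers achieve such recovery by means of controller states. We determine when static, time-invariant state feedback suffices. Suppose that the nonconstant nominal solutions spend zero time in the set of controlled equilibria, as they do for every mechanical system. For any exponentially stable nominal periodic orbit, we construct a smooth switching function whose unit-vector controller preserves the whole region of attraction. The gain can be any number above the perturbation bound. Every solution starting in that region, off the orbit, obeys the nominal equation exactly outside a set of times of arbitrarily small total length, and stays arbitrarily close to its own nominal solution for all time. No condition on Floquet factorizations or invariant subspaces is needed. For analytic plants, we also characterize approximate recovery of non-equilibrium motions on compact sets and finite horizons. It is possible with a gain independent of the accuracy if and only if these motions meet no driftless point. Without a gain bound, it fails only for single-input plants whose motions meet such a point.

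\section{Introduction}
A feedback that stabilizes a periodic motion is usually designed on a nominal model, and it is chosen for its transients and its region of attraction as well as for stability. An extension that makes it robust should therefore leave its behaviour intact. In orbital stabilization, the extension should also be time-invariant, so that the nominal closed loop remains autonomous.

S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman \cite{source} proposed a static extension of this kind for matched perturbations. They construct a sliding manifold on which the equivalent control agrees with the nominal feedback to first order along the orbit. The construction is local. It requires a real Floquet--Lyapunov factorization of minimal period and a real invariant subspace that stays transversal to the inputs, and neither need exist. Even when both do, a single sliding manifold retains only $n-m-1$ of the $n-1$ transverse modes, and the reaching phase can differ considerably from the nominal transient. Lyapunov redesign \cite{gutman,corless} needs no such assumptions, but it too preserves stability and not the individual motions.

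Methods that do recover the individual motions use memory. These include integral sliding modes \cite{utkinshi,castanos,riva}, extended high-gain and disturbance observers \cite{freidovich,back}, time-scale separation redesign \cite{arcak}, and control with a guide in differential games \cite{krasovskii}. The reason appears compelling: a controller that sees only the current state cannot know which nominal solution it is supposed to follow. Whether memory is needed for \emph{stabilization} has recently been examined for discrete-time systems, with different answers in different settings \cite{lima,shakouri}. We know of no published characterization of when it is needed for the recovery of motions.

This paper shows that memory can be dispensed with for a large class of systems. The sliding manifold is replaced by a fine lattice of nominally invariant sheets. The sheet on which the state slides records which solution is being followed, and the drift of the plant records the time. There are three main results.
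\begin{itemize}
\item Theorem~\ref{th:main} gives a smooth, time-invariant switching function for which the perturbation is cancelled exactly, except on a set of times of prescribed small measure. It holds on any open set in which nominal solutions spend zero time at controlled equilibria. The nominal motions need not be periodic, reducible or stable.
\item Theorem~\ref{th:orbit} extends this, under the same hypothesis, to the infinite horizon and to the whole region of attraction of an exponentially stable periodic orbit.
\item Theorem~\ref{th:class} gives, for analytic plants, necessary and sufficient conditions for approximate static recovery of non-equilibrium motions on compact sets and finite horizons, both with and without a gain bound.
\end{itemize}

Several ingredients have precedents. Periodic switching functions with many parallel sliding surfaces were used for extremum seeking by Korovin and Utkin \cite{korovin}, and for unknown control directions by Drakunov \cite{drakunov}. The estimate in Lemma~\ref{lem:lattice} is a {\L}ojasiewicz--Kurdyka argument \cite{kurdyka}. Pinning by a rapidly oscillating potential is familiar from models of dry friction \cite{mielke}, and adding small oscillations with large derivatives is the basic move of convex integration \cite{gromov}. Our contribution is to build such lattices from first integrals of an arbitrary nominal flow, to glue them into one time-invariant feedback, and to identify the obstruction to doing so.

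\paragraph{Notation.} Smooth means $\mathcal C^\infty$. We write $\|\cdot\|$ for the Euclidean and induced norms, $A^\dagger$ for the Moore--Penrose inverse, $\one_S$ for the indicator of a set $S$, and $\meas$ for Lebesgue measure. For a map $h$ we put $L_Fh=Dh\,F$ and $L_gh=Dh\,g$. The sine of a vector is taken componentwise. For cutoff functions with values in $[0,1]$, $\theta\prec\chi$ means that $\chi=1$ on a neighbourhood of $\supp\theta$.

\section{Problem Formulation and Outline of the Solution}
\subsection{Problem Formulation}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+\Delta),\qquad x\in X,\quad u\in\R^m,\quad \|\Delta\|\le\Delta_M .
\end{equation}
Here $X\subset\R^n$ is open, $f$ and $g=[g_1,\dots,g_m]$ are smooth, $g$ has rank $m$ everywhere, and $\Delta_M>0$. The perturbation $\Delta$ is any measurable function of time. This covers bounded state-dependent terms such as dry friction.

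A smooth nominal feedback $k$ is given. Let $F:=f+gk$, let $\phi_t$ be its flow, and put $\Omega_F:=\{x\in X:F(x)\ne0\}$. In terms of the \emph{mismatch} $w:=u+\Delta-k(x)$, the plant reads
\begin{equation}\label{eq:w}
\dot x=F(x)+g(x)w .
\end{equation}
Thus $w=0$ means that the plant experiences the equivalent control $k(x)-\Delta$ and moves exactly as the nominal system does.

Given a switching function $\sigma:X\to\R^m$, we mainly have in mind the unit-vector law
\begin{equation}\label{eq:uv}
u=k(x)-\mu\frac{\sigma(x)}{\|\sigma(x)\|},\qquad \mu>\Delta_M .
\end{equation}
Where $\sigma=0$, the quotient may be any vector in the closed unit ball. Our statements therefore cover all Filippov and Krasovskii solutions, including those that slide on repelling surfaces. The only property of \eqref{eq:uv} that we use is the \emph{reaching condition}
\begin{equation}\label{eq:reach}
\|w\|\le M,\qquad \sigma(x)\tr w\le-\delta\|\sigma(x)\|\qquad\text{for almost all } t,
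\end{equation}
which holds with $\delta=\mu-\Delta_M$ and $M=\mu+\Delta_M$. Relay laws satisfy \eqref{eq:reach} with other constants. The condition is unchanged if $\sigma$ is multiplied by a positive function.

\begin{problem}\label{pr:exact}
Find a smooth, time-invariant $\sigma$ such that \eqref{eq:reach} forces $w=0$ outside a set of times of prescribed small measure, whatever the initial state and the perturbation.
\end{problem}

\begin{remark}
No locally bounded static law $u=k+v(x)$ can remove the exceptional times altogether. Fix $d$ with $0<\|d\|\le\Delta_M$. If $w\equiv0$ from every initial state when $\Delta\equiv-d$, then upper semicontinuity puts $d$ in the Filippov set of $v$ at every point. The perturbation $\Delta\equiv d$ then admits the solutions of $\dot x=F+2gd$.
\end{remark}

For smooth controllers, the natural requirement is approximate.

\begin{definition}\label{def:rec}
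The feedback $k$ is \emph{recoverable with gain} $\mu\in(0,\infty]$ if the following holds. For every $T,\varepsilon>0$ and every compact $K\subset\Omega_F$ from which the nominal solutions exist on $[0,T]$, there is a smooth $v:X\to\R^m$ with $\|v\|\le\mu$ such that, under $u=k(x)+v(x)$,
\begin{equation}\label{eq:rec}
\|x(t)-\phi_t(x(0))\|\le\varepsilon\qquad\text{for all } t\in[0,T],
\end{equation}
for all $x(0)\in K$ and all perturbations. The value $\mu=\infty$ means that no bound is imposed on $v$.
\end{definition}

\begin{problem}\label{pr:class}
Determine when $k$ is recoverable.
\end{problem}

\subsection{Outline of the Solution}
A nominally invariant manifold that is transversal to the inputs need not exist along a whole orbit. It does exist near any point at which $f\notin\range g$. This suggests three steps.
\begin{itemize}
\item[\bf 1)] \emph{Local lattices:} In each small cell, take $m$ first integrals of $F$ and make all their level sets at the points of a fine lattice into sliding surfaces.
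\item[\bf 2)] \emph{Crossing the seams:} Construct a small function that increases quickly along $F$ on the boundaries between the cells.
\item[\bf 3)] \emph{Corrugation:} Merge both into one scalar function $V$, and take $\sigma=(L_gV)\tr$.
\end{itemize}
The third step prevents the perturbation from holding the state on a seam.

\paragraph{Outline.} Section~\ref{sec:lin} treats one lattice and applies it to linear periodic systems. Section~\ref{sec:non} solves Problem~\ref{pr:exact}, and Section~\ref{sec:class} addresses Problem~\ref{pr:class}. Mechanical systems are considered in Section~\ref{sec:mech}. Proofs for Sections~\ref{sec:non}--\ref{sec:mech} are in Appendix~\ref{app}.

\section{Sliding Lattices and Linear Periodic Systems}\label{sec:lin}
The following lemma bounds the total time for which a variable steered by a periodic switching function can move. It allows the variable to rest at an unstable lattice point and leave it later.

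\begin{lemma}\label{lem:lattice}
Let $\ell,\gamma>0$, let $z:[t_0,t_1]\to\R^r$ and $\theta:[t_0,t_1]\to[0,1]$ be Lipschitz, and put $s:=\sin(z/\ell)$. If $s\tr\dot z\le-\gamma\|s\|$ almost everywhere on $\{\theta>0\}$, then
\[
\int_{\{\dot z\ne0\}}\theta\,dt\le\frac{4r\ell}{\gamma}\Big(\theta(t_0)+\int_{t_0}^{t_1}|\dot\theta|\,dt\Big).
\]
\end{lemma}
\begin{proof}
Let $q:=\sum_i(1-\cos(z_i/\ell))\in[0,2r]$, so that $\dot q=s\tr\dot z/\ell$. The $i$th summand is within $1-|\cos(z_i/\ell)|\le s_i^2$ of $0$ or $2$. Hence $\dist(q,2\mathbb Z)\le\|s\|^2$. For $\nu>0$, define
\[
\psi_\nu(q):=\int_0^q\big(\nu+\dist(p,2\mathbb Z)\big)^{-1/2}dp\in[0,4r].
\]
Then, almost everywhere,
\[
\frac{d}{dt}\big[\theta\,\psi_\nu(q)\big]\le4r|\dot\theta|-\frac{\gamma}{\ell}\,\theta\,\frac{\|s\|}{\sqrt{\nu+\|s\|^2}} .
\]
Integrating and letting $\nu\to0$ gives the stated bound for $\int_{\{s\neq0\}}\theta\,dt$. On $\{s=0\}$, the function $z$ takes values in the countable set $\pi\ell\mathbb Z^r$, so $\dot z=0$ almost everywhere there.
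\end{proof}

Now consider $\dot y=A^{cl}(t)y+B(t)w$ with continuous $T$-periodic coefficients and $B(t)$ of rank $m$. Let $\Psi$ be the transition matrix of $A^{cl}$, and put $t_j:=jT/J$. On $[t_j,t_{j+1})$, define
\[
S(t):=B^\dagger(t_j)\Psi(t_j,t),\qquad \sigma(t,y):=\big(S(t)B(t)\big)\tr\sin\big(S(t)y/\ell\big).
\]
Since $S(t_j)B(t_j)=I$, we may take $J$ so large that $\|(SB)^{-1}\|\le2$ at all times.

\begin{proposition}\label{prop:lin}
Under the reaching condition \eqref{eq:reach} for this $\sigma$, every solution has $w=0$ outside a set of measure at most $8mJ\ell/\delta$ in each period $[iT,(i+1)T]$.
\end{proposition}
\begin{proof}
On each window, $z:=Sy$ satisfies $\dot z=SBw$. Thus $s\tr\dot z=\sigma\tr w\le-\delta\|s\|/2$. Apply Lemma~\ref{lem:lattice} with $\theta\equiv1$.
\end{proof}

No Floquet factorization is involved. However, the design relies on the time $t$ to change lattices, and no perturbation can stop $t$. A time-invariant controller has to change lattices on surfaces in the state space, where the state can be trapped.

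\section{Switching Function Design for Nonlinear Systems}\label{sec:non}
\subsection{Preliminaries: Negligible sets and driftless points}
The set of \emph{controlled equilibria} is
\[
E:=\{x\in X:\ f(x)\in\range g(x)\}.
\]
It is closed, does not depend on $k$, and contains the zeros of $F$.

\begin{definition}
A relatively closed subset $\cB$ of an open set $\Omega\subset X$ is \emph{negligible} (for $F$) if $\meas\{t:\phi_t(x)\in\cB\}=0$ for every $x$.
\end{definition}

\begin{definition}
Let $\cR$ consist of the $(m+1)\times(m+1)$ minors of $[f,g]$ and all their iterated Lie derivatives along $g_1,\dots,g_m$. A point is \emph{driftless} if every function in $\cR$ vanishes at it.
\end{definition}

If $m=n$, every point is driftless. A controllable linear plant with $m<n$ has no driftless point, because $\range B$ is not $A$-invariant. An analytic plant started at a driftless point cannot be steered out of $E$ locally (Appendix~\ref{pf:class}), so it behaves as a system without drift.

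We call the plant \emph{mechanical} if $x=(q,\dot q)$, that is, if the first block of $f$ is $\dot q$ and that of $g$ is zero. Any degree of underactuation is allowed.

\begin{proposition}\label{prop:neg}
\begin{itemize}
\item[(a)] For a mechanical plant, $E\cap\Omega_F$ is negligible for every $k$.
\item[(b)] If $m=1$ and $\Omega_F$ contains no driftless point, then $E\cap\Omega_F$ is negligible.
\item[(c)] Let the open set $\Omega$ contain no driftless point. For almost every polynomial map $\tilde k:\R^n\to\R^m$ of degree at most $n$, the set $E\cap\Omega\cap\Omega_{\tilde F}$ is negligible for $\tilde F:=F+g\tilde k$.
\end{itemize}
\end{proposition}
\seeproof{pf:neg}

The next two lemmas carry out steps 2) and 3).

\begin{lemma}\label{lem:clock}
Let $\cB\subset\Omega$ be negligible and let $a,e:\Omega\to(0,\infty)$ be continuous. There is a smooth $h:\Omega\to\R$ with $|h|\le e$ and $L_Fh\ge-e$ on $\Omega$, and $L_Fh>a$ on $\cB$.
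\end{lemma}
\seeproof{pf:clock}

\begin{lemma}\label{lem:corr}
Let a scalar function $H$ and an $\R^r$-valued function $z$ be smooth near a compact set $Q$, and let $\Gamma:=L_gz$ have rank $r$ on $Q$. For $R>0$ and $\ell\in(0,1]$, put
\[
c:=-(L_gH)\Gamma^\dagger,\qquad P:=\ell\sum_{i=1}^r\Big[R\Big(1-\cos\frac{z_i}{\ell}\Big)+c_i\sin\frac{z_i}{\ell}\cos\frac{z_i}{\ell}\Big],\qquad \xi:=\Gamma\tr\sin\frac z\ell .
\]
There is a constant $C$, independent of $R$ and $\ell$, such that on $Q$
\begin{equation}\label{eq:split}
\big(L_g(H+P)\big)\tr=\sigma_0+R\xi+\varrho,\qquad \Gamma\sigma_0=0,\qquad\|\varrho\|\le C\|\xi\| .
\end{equation}
In particular, $\sigma_0=0$ if $r=m$. For fixed $R$, both $P$ and its derivative along any fixed continuous vector field that annihilates $z$ are $\bigO(\ell)$ on $Q$.
\end{lemma}
\seeproof{pf:corr}

When $r=m$, the terms with $c_i$ cancel $L_gH$ on the lattice. The sliding sheets are then exact level sets of $z$, whatever $H$ is.

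\subsection{Main Result: Recovery of the nominal dynamics}
\begin{theorem}\label{th:main}
Let $\Omega\subset X$ be open and let $E\cap\Omega$ be negligible. Let $\delta,M>0$, let $V_0:\Omega\to\R$ be smooth, and let $\lambda,e:\Omega\to(0,\infty)$ be continuous. Then there is a smooth $V:\Omega\to\R$ with
\begin{equation}\label{eq:close}
|V-V_0|\le e,\qquad L_FV\le L_FV_0+e,
\end{equation}
such that $\sigma:=(L_gV)\tr$ has the following property. Every solution $x:[t_0,t_1]\to\Omega$ of \eqref{eq:w} that satisfies \eqref{eq:reach} obeys
\begin{equation}\label{eq:budget}
\int_{\{w\ne0\}}\lambda(x(t))\,dt\le e(x(t_0))+e(x(t_1))+\int_{t_0}^{t_1}e(x(t))\,dt .
\end{equation}
\end{theorem}
\seeproof{pf:main}

With $\lambda\equiv1$ and $e\equiv\varepsilon$, the exceptional times have measure at most $\varepsilon(2+t_1-t_0)$. This solves Problem~\ref{pr:exact} on $\Omega$. At almost all other times, \eqref{eq:reach} gives $\sigma=0$, so the system slides with equivalent control $k-\Delta$. After multiplication by a positive smooth function that decays fast enough at $\partial\Omega$, the function $\sigma$ extends smoothly by zero to $X$. We do this without further mention.

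The freedom in $V_0$, $\lambda$ and $e$ gives a global result on the infinite horizon. A periodic orbit is exponentially stable if $n-1$ of its multipliers lie strictly inside the unit circle.

\begin{theorem}\label{th:orbit}
Let $\orb$ be an exponentially stable periodic orbit of $F$ with region of attraction $\cD$, and let $E\cap(\cD\setminus\orb)$ be negligible. For every $\mu>\Delta_M$ and every class $\mathcal K$ function $\alpha$, there is a smooth $\sigma$ such that the closed loop \eqref{eq:plant}, \eqref{eq:uv} has the following properties for all perturbations.
\begin{itemize}
\item[(i)] Solutions starting in $\cD$ exist and remain in $\cD$ for all $t\ge0$. The orbit $\orb$ is forward invariant and stable, and it attracts them uniformly from compact subsets of $\cD$.
\item[(ii)] If $x(0)\in\cD\setminus\orb$, then $\ \meas\{t\ge0:\ w(t)\ne0\}\le\alpha(\dist(x(0),\orb))$.
\item[(iii)] If $x(0)\in\cD\setminus\orb$, then $\ \sup_{t\ge0}\|x(t)-\phi_t(x(0))\|\le\alpha(\dist(x(0),\orb))$.
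\end{itemize}
If $\orb\cap E=\emptyset$, then solutions starting on $\orb$ coincide with the nominal ones.
\end{theorem}
\seeproof{pf:orbit}

\begin{remark}
Take $\alpha(r)=\varepsilon\exp(-1/r)$. Every solution in $\cD\setminus\orb$ then stays within $\varepsilon$ of its own nominal solution forever, phase included, and the bound vanishes to infinite order at the orbit. In this sense all $n-1$ transverse modes are retained, along with the nonlinear terms of every order.
\end{remark}

\subsection{Comparison to a single sliding manifold and to Lyapunov redesign}
In cylindrical coordinates $(r,\vartheta,x_3)$ on $\R^3$ minus its axis, put $y_1=\ln r$ and $y_2=x_3$, and consider
\[
\dot\vartheta=1,\qquad\dot y_1=y_2,\qquad\dot y_2=u+\Delta,\qquad k=-\tfrac{17}{16}y_1-2y_2 .
\]
The orbit $y=0$ has the transverse multipliers $\pm i\exp(-2\pi)$. There is no real invariant line, so the design of \cite{source} does not apply. Since $E=\emptyset$, Theorem~\ref{th:orbit} applies on the whole state space.

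The function $V$ used in the proof of Theorem~\ref{th:orbit} is a strict Lyapunov function of the nominal system on $\cD\setminus\orb$, and $\sigma$ is a positive multiple of $(L_gV)\tr$. Hence \eqref{eq:uv} is a Lyapunov redesign. The two controllers compared in \cite{source} thus merge: for a suitably corrugated Lyapunov function, the redesign slides with the nominal equivalent control at all but the exceptional times.

\section{When Is Memory Needed?}\label{sec:class}
On compact sets and finite horizons, a discontinuous law can be smoothed, and it tolerates small implementation errors. Let $\mathcal V_\nu(x)$ be the closed convex hull of the values of $v$ on the ball of radius $\nu$ about $x$. Krasovskii solutions are those with $u-k(x)\in\bigcap_{\nu>0}\mathcal V_\nu(x)$.

\begin{lemma}\label{lem:smooth}
Let $K\subset X$ be compact, and let the closed $\varepsilon$-neighbourhood $\cK$ of $\phi_{[0,T]}(K)$ lie in $X$. Let $v$ be bounded and Borel near $\cK$. Suppose that all Krasovskii solutions from $K$ satisfy \eqref{eq:rec} with $\varepsilon/2$ for as long as they remain in $\cK$. Then there is $\nu>0$ such that \eqref{eq:rec} holds whenever $\dist(u-k(x),\mathcal V_\nu(x))\le\nu$ almost everywhere. In particular, it holds for a smooth feedback with the same bound as $v$.
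\end{lemma}
\seeproof{pf:smooth}

This covers sufficiently small measurement noise and sufficiently fast sampling. It also shows that admitting locally bounded discontinuous feedback, with Krasovskii solutions, would not change Definition~\ref{def:rec}.

\begin{theorem}\label{th:class}
\begin{itemize}
\item[(a)] If $\Omega_F$ contains no driftless point, then $k$ is recoverable with every gain $\mu>\Delta_M$.
\item[(b)] If $m\ge2$, then $k$ is recoverable with gain $\infty$.
\item[(c)] Let $f$ and $g$ be analytic and let $\Omega_F$ contain a driftless point. Then $k$ is not recoverable with any finite gain. If $m=1$, it is not recoverable with gain $\infty$ either.
\end{itemize}
\end{theorem}
\seeproof{pf:class}

For analytic plants this settles Problem~\ref{pr:class} for all $\mu\in(\Delta_M,\infty]$. If the gain is free, the only obstruction is a nonconstant nominal arc on which the plant reduces to the scalar integrator $\dot y=u+\Delta$. If the gain is bounded, the plant must have a drift that the inputs cannot imitate, since this drift serves as the clock.

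The next statement shows that the threshold $\Delta_M$ is sharp and that the fine structure of the feedback is unavoidable.

\begin{proposition}\label{prop:lower}
Fix $x_0\in X$, $T>0$, $\mu<\infty$ and $d\in(0,\Delta_M)$. There are $C,\varepsilon_0>0$ with the following property. Suppose a smooth $v$ with $\|v\|\le\mu$ ensures \eqref{eq:rec} from $x_0$ for all perturbations, with $\varepsilon\le\varepsilon_0$. Then, for every unit vector $p$, there is a point within distance $C\varepsilon$ of $x_0$ at which $p\tr v\le-d$.
\end{proposition}
\seeproof{pf:lower}

Consequently, no gain below $\Delta_M$ suffices, and the Lipschitz constant of $v$ is at least $d/(C\varepsilon)$. The feedback must oscillate on the scale $\varepsilon$ around every point of $K$. On an open set of initial states, accurate recovery therefore cannot be obtained from one fixed smooth switching manifold.

\section{Case Study: Mechanical Systems}\label{sec:mech}
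For mechanical plants, neither equilibria nor unbounded regions need to be excluded.

\begin{corollary}\label{cor:mech}
Let the plant be mechanical and let $k$ be any smooth feedback. For all $\delta,M,\varepsilon>0$, there is a smooth $\sigma:X\to\R^m$ such that every solution on $[t_0,t_1]$ satisfying \eqref{eq:reach} has
\[
\meas\{t:\ w(t)\neq0\}\le\varepsilon(2+t_1-t_0).
\]
\end{corollary}
\seeproof{pf:mech}

\paragraph{The cart-pendulum.} Take the force on the cart as the input, and let $k$ be the periodic LQR design of \cite{source}, including its feedback transformation, on the open set where it is smooth. In the matched scenario of that paper, dry friction and the external force are bounded by $\Delta_M=0.35$. By Proposition~\ref{prop:neg}(a), Theorem~\ref{th:orbit} applies with any $\mu>0.35$ on the entire nominal region of attraction. Controlled equilibria have the pendulum vertical and the system at rest. The oscillation is at rest only at its nonvertical turning points, so $\orb\cap E=\emptyset$.

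\paragraph{Systems with impacts.} The bound in Corollary~\ref{cor:mech} does not depend on the initial state. A solution with $J$ impacts in $[0,T]$ therefore obeys the nominal differential equation outside a set of measure $\varepsilon(2+2J+T)$. The impact map need not preserve the sliding set, and there is no controller state to reset.

\paragraph{Unknown inertia.} Let $\mathcal M(q)\ddot q+N(q,\dot q,t)=u$ be fully actuated, and let $\ddot q=a(q,\dot q)$ be any smooth desired dynamics. Suppose only that $0<m_1I\preceq\mathcal M\preceq m_2I$, $\|N\|\le N_0$ and $\|a\|\le a_0$ in the region of operation. With $u=-\mu\sigma/\|\sigma\|$, the mismatch $w=\ddot q-a$ satisfies \eqref{eq:reach} with
\[
\delta=\mu/m_2-N_0/m_1-a_0,\qquad M=(\mu+N_0)/m_1+a_0 .
\]
Take $\mu$ so large that $\delta>0$, and apply Corollary~\ref{cor:mech} to $\ddot q=a+w$. The resulting static law uses only these bounds on $\mathcal M$ and $N$. While the state is in the region, it imposes $\ddot q=a$ exactly outside the exceptional times.

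\section{Concluding Remarks and Future Directions}
If nominal solutions spend zero time at controlled equilibria, a static sliding mode extension can preserve the region of attraction of an orbit and, to any prescribed accuracy, all the transients in it. For analytic plants, driftless points are the only obstruction to approximate recovery with bounded gain. The following questions remain.

\emph{Computation:} Apart from Proposition~\ref{prop:lin}, the switching functions are not given in closed form, and those of Theorem~\ref{th:orbit} have infinitely many sheets. Efficient numerical constructions have yet to be developed and tested.

\emph{Noise and unmatched perturbations:} Lemma~\ref{lem:smooth} gives a positive noise margin but no formula for it. Unmatched perturbations have not been treated.

\appendix
\section{Proofs of Statements}\label{app}

\subsection{Proof of Proposition~\ref{prop:neg}}\label{pf:neg}
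(a) We have $E\subset\{\dot q=0\}$. If $\dot q(t)=0$ on a nominal solution in $\Omega_F$, then $\ddot q(t)\ne0$. Such times are therefore isolated.

(b) Let $I$ be the set of times at which a nominal solution in $\Omega_F$ lies in $E$. The minors of $[f,g]$ vanish on $I$. If $\rho\in\cR$ vanishes almost everywhere on $I$, then so does its time derivative $L_F\rho$. On $I$, the vector $F$ is a nonzero multiple of $g$, so $L_g\rho$ also vanishes almost everywhere on $I$. Since $\cR$ is countable, the solution is at a driftless point for almost every $t\in I$. Hence $\meas I=0$.

(c) At a point of $E\cap\Omega$, take an iterated derivative of a minor that is nonzero there and has least order. This order is positive. Thus $E\cap\Omega$ is covered by the countably many sets $\{\rho=0,\ L_g\rho\ne0\}$, $\rho\in\cR$.

Fix $\rho$, and let $\Pi$ be the space of the polynomials $\tilde k$. On the open set of pairs $(x,\tilde k)$ with $L_g\rho(x)\ne0$ and $\tilde F(x)\ne0$, consider
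\[
\mathcal J(x,\tilde k):=\big(L_{\tilde F}\rho,\dots,L_{\tilde F}^{n+1}\rho\big)(x)\in\R^{n+1}.
\]
At a given pair, choose $b\in\R^m$ with $L_g\rho(x)b=1$, and an affine function $y$ with $y(x)=0$ and $L_{\tilde F}y(x)=1$. Vary $\tilde k$ in the direction $y^jb$, where $0\le j\le n$, and put $Y:=y^jgb$. The variation of the $i$th component of $\mathcal J$ is
\[
\sum_{l=0}^{i-1}L_{\tilde F}^{l}L_YL_{\tilde F}^{i-1-l}\rho(x).
\]
Terms with $l<j$ vanish. The sum is therefore $0$ for $i\le j$ and $j!$ for $i=j+1$, so $\mathcal J$ is a submersion. Its zero set is a manifold of dimension $\dim\Pi-1$ and projects to a null set in $\Pi$.

Take $\tilde k$ outside these countably many null sets. Along any nonconstant solution of $\tilde F$, each zero of $\rho$ at which $L_g\rho\neq0$ has finite order and is thus isolated. The solution meets $E\cap\Omega$ at most countably often. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}\label{pf:clock}
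First let $Q\subset\cB$ be compact, let $U\subset\Omega$ be an open neighbourhood of $Q$, and let $A,\epsilon>0$. Choose $\tau>0$ and a compact neighbourhood $Q'$ of $Q$ with $\phi_t(Q')\subset U$ for $|t|\le\tau$. Let $b_l$ be smooth functions, supported in $Q'$, that decrease pointwise to $\one_Q$. Put
\[
h_l(x):=\int_0^\tau\Big(1-\frac t\tau\Big)b_l(\phi_{-t}(x))\,dt,\qquad I_l(x):=\int_0^\tau b_l(\phi_{-t}(x))\,dt,
\]
where the integrands are zero if the flow is undefined. These functions are smooth and are supported in the compact set $\phi_{[0,\tau]}(Q')\subset U$. Integration by parts gives
\[
L_Fh_l=b_l-I_l/\tau,\qquad 0\le h_l\le I_l .
\]
Since $Q$ is negligible, $I_l$ decreases to $0$ pointwise, and hence uniformly by Dini's theorem. For large $l$, the function $h:=(A+\epsilon)h_l$ satisfies $|h|\le\epsilon$ and $L_Fh\ge-\epsilon$ everywhere, and $L_Fh\ge A$ on $Q$.

In general, write $\cB=\bigcup_{j\ge1}Q_j$ with compact $Q_j\subset U_j$, where the $U_j$ are open, relatively compact in $\Omega$, and form a locally finite family. Apply the above with $\epsilon_j=2^{-j}\inf_{U_j}e$ and $A_j=\sup_{U_j}(a+2e)$, and add the resulting functions. \qed

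\subsection{Proof of Lemma~\ref{lem:corr}}\label{pf:corr}
Put $s_i:=\sin(z_i/\ell)$. Differentiation gives
\[
L_gP=\sum_i\big[Rs_i+c_i(1-2s_i^2)\big]L_gz_i+\ell\sum_is_i\cos(z_i/\ell)\,L_gc_i .
\]
Hence \eqref{eq:split} holds with
\[
\sigma_0\tr=L_gH+c\Gamma=L_gH(I-\Gamma^\dagger\Gamma),\qquad\varrho\tr=\sum_is_i\big[\ell\cos(z_i/\ell)L_gc_i-2c_is_iL_gz_i\big].
\]
On $Q$, the norm $\|\varrho\|$ is bounded by a constant times $\|s\|$. Since $\Gamma$ has full row rank, $\|s\|$ is bounded by a constant times $\|\xi\|$. Finally, a vector field that annihilates $z$ differentiates only the coefficients $c_i$ in $P$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
Put $e_0:=e/3$ and $a:=\lambda+M\|L_gV_0\|$.

\emph{Step 1: Cells.} At a point $p\in\Omega\setminus E$, the vectors $F,g_1,\dots,g_m$ are independent. By the flow-box theorem, there is a smooth $\R^m$-valued function $z$ with $L_Fz=0$ and $L_gz$ invertible near $p$. Choose an open ball $D$ centred at $p$ so small that these properties hold near $\overline D$, that $\overline D\subset\Omega\setminus E$, and that
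\[
L_F^2\|x-p\|^2=2\|F\|^2+2(x-p)\tr DF\,F>0\quad\text{on }\overline D .
\]
Nominal solutions then meet $\partial D$ at isolated times. Using a cutoff, extend $z$ smoothly to $X$ without changing it near $\overline D$.

Cover $\Omega\setminus E$ by countably many such balls $D_j$, with functions $z^j$, and put
\[
O_j:=D_j\setminus\bigcup_{i<j}\overline D_i,\qquad\cB:=\Omega\setminus\bigcup_jO_j .
\]
The cells $O_j$ are open and disjoint. The relatively closed set $\cB$ lies in $(E\cap\Omega)\cup\bigcup_j\partial D_j$, so it is negligible.

\emph{Step 2: Seams.} Lemma~\ref{lem:clock} gives $h$ with $|h|\le e_0$ and $L_Fh\ge-e_0$, such that the open set $\cN:=\{L_Fh>a\}$ contains $\cB$. Choose smooth cutoffs $\theta\prec\chi$ on $\Omega$ that vanish near $\cB$, with $\theta=1$ on $\Omega\setminus\cN$. Since $\partial O_j\subset\cB$, the functions $\theta_j:=\theta\one_{O_j}$ and $\chi_j:=\chi\one_{O_j}$ are smooth and compactly supported in $O_j$. Every point of $\Omega$ has a neighbourhood that meets the support of at most one $\chi_j$.

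\emph{Step 3: The function $V$.} Apply Lemma~\ref{lem:corr} on $\overline O_j$ with $H:=V_0-h$ and $z=z^j$. This gives a constant $C_j$. Fix $R_j>2C_j(\delta+M)/\delta$, let $P_j$ be the corresponding function with spacing $\ell_j$, and define
\[
V:=V_0-h+\sum_j\chi_jP_j .
\]
Take $\ell_j$ so small that $|\chi_jP_j|\le e_0$ and $|L_F(\chi_jP_j)|\le e_0$. Then $U:=V-V_0$ satisfies
\begin{equation}\label{eq:U}
|U|\le2e_0,\qquad L_FU\le2e_0-a\one_{\cN},
\end{equation}
which gives \eqref{eq:close}. The $\ell_j$ will be reduced once more in Step 5.

\emph{Step 4: Time spent near the seams.} Let $x(\cdot)$ satisfy \eqref{eq:w} and \eqref{eq:reach}, and write $x_i:=x(t_i)$. Since $L_gU\,w=\sigma\tr w-L_gV_0\,w$ and $\sigma\tr w\le0$, we have
\[
\dot U\le2e_0-a\one_{\cN}+M\|L_gV_0\|\one_{\{w\ne0\}} .
\]
Integrating and using \eqref{eq:U}, we obtain
\begin{equation}\label{eq:seam}
\int_{\{x\in\cN\}}a\,dt\le2e_0(x_0)+2e_0(x_1)+2\int_{t_0}^{t_1}e_0\,dt+M\int_{\{w\ne0\}}\|L_gV_0\|\,dt .
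\end{equation}

\emph{Step 5: Time spent off the lattices.} Near $\supp\theta_j$ we have $V=H+P_j$. There $\sigma=R_j\xi+\varrho$ with $\|\varrho\|\le C_j\|\xi\|$, so \eqref{eq:reach} yields
\[
R_j\,\xi\tr w=\sigma\tr w-\varrho\tr w\le-\delta(R_j-C_j)\|\xi\|+MC_j\|\xi\|\le-\tfrac12\delta R_j\|\xi\| .
\]
On this set $\dot z^j=\Gamma w$, with $\Gamma=L_gz^j$ invertible. For $s=\sin(z^j/\ell_j)$, it follows that
\[
s\tr\dot z^j=\xi\tr w\le-\gamma_j\|s\|,
\]
where $\gamma_j>0$ is independent of $\ell_j$. Moreover, $|\frac{d}{dt}\theta_j(x(t))|\le C_j'\one_{O_j}(x(t))$, where $C_j'$ is independent of $\ell_j$ and of the solution. Lemma~\ref{lem:lattice} now gives
\[
\int_{\{w\ne0\}}a\theta_j\,dt\le\frac{4m\ell_j\sup_{O_j}a}{\gamma_j}\Big(\one_{O_j}(x_0)+C_j'\int_{t_0}^{t_1}\one_{O_j}\,dt\Big).
\]
Reduce $\ell_j$ until $4m\ell_j(1+C_j')\sup_{O_j}a\le\gamma_j\inf_{O_j}e_0$. Summing over the disjoint cells gives
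\begin{equation}\label{eq:cell}
\int_{\{w\ne0\}}a\theta\,dt\le e_0(x_0)+\int_{t_0}^{t_1}e_0\,dt .
\end{equation}
Since $\one_{\cN}+\theta\ge1$, the sum of \eqref{eq:seam} and \eqref{eq:cell} bounds $\int_{\{w\neq0\}}a\,dt$. Cancelling the finite term with $\|L_gV_0\|$ leaves \eqref{eq:budget}. \qed

\subsection{Proof of Theorem~\ref{th:orbit}}\label{pf:orbit}
Put $\Omega:=\cD\setminus\orb$ and $d(x):=\dist(x,\orb)$. By the converse Lyapunov theorem \cite{teel}, there is a smooth $W:\cD\to[0,\infty)$ that vanishes exactly on $\orb$, has compact sublevel sets, and satisfies $L_FW<0$ on $\Omega$. The function $r\mapsto\inf\{\alpha(d(x)):W(x)\ge r\}$ is positive and nondecreasing for $r>0$. Hence there is a class $\mathcal K$ function $\beta$, smooth with $\beta'>0$ on $(0,\infty)$, such that $V_0:=\beta(W)\le\alpha(d)/2$. On $\Omega$, put
\[
e:=\min\big\{\tfrac12V_0,\ -\tfrac12L_FV_0,\ \beta(W)-\beta(W/2),\ \beta(2W)-\beta(W)\big\}.
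\]

Next, $\sup_{t\ge0}\|D\phi_t(x)\|$ is locally bounded on $\cD$. Indeed, nominal solutions converge exponentially to time shifts of the periodic solution, uniformly from compact subsets of $\cD$ \cite[Ch.~IX]{hartman}. Their variational equations are thus perturbations of the periodic one, with uniformly bounded $L^1$ norm. The forward transition matrices of the periodic equation are uniformly bounded, so Gronwall's inequality applies. Let $\Theta$ be a continuous majorant of this supremum, and put
\[
\lambda:=1+M\|g\|\,(\Theta+1/d).
\]
Apply Theorem~\ref{th:main} with these data, $\delta=\mu-\Delta_M$ and $M=\mu+\Delta_M$. By \eqref{eq:close} and \eqref{eq:reach}, on $\Omega$ we have
\[
\beta(W/2)\le V\le\beta(2W),\qquad e\le V\le\tfrac32V_0,\qquad\dot V\le L_FV\le-e .
\]

Extend $V$ continuously by $0$ on $\orb$. As $V$ cannot increase in $\Omega$, no solution leaves $\orb$, and $W(x(t))\le4W(x(0))$. This gives existence for all $t\ge0$ and stability. Uniform attraction follows because $e$ has a positive lower bound on each set $\{r_1\le W\le r_2\}$ with $r_1>0$. This proves (i).

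As long as a solution stays in $\Omega$, we have $\int_0^te\,dt'\le V(x(0))-V(x(t))$. Then \eqref{eq:budget} gives
\begin{equation}\label{eq:total}
\int_{[0,t]\cap\{w\ne0\}}\lambda\,dt'\le e(x(0))+V(x(0))\le2V_0(x(0))\le\alpha(d(x(0))).
\end{equation}
Let $L$ be a Lipschitz constant of $F$ on $\{W\le4W(x(0))\}$. Comparison with the nominal solution through a nearest point of $\orb$ gives $\dot d\ge-Ld-\|gw\|$ almost everywhere. Therefore $\frac{d}{dt}\ln d\ge-L-\lambda\one_{\{w\ne0\}}$, and by \eqref{eq:total} the orbit is not reached in finite time. Thus \eqref{eq:total} holds for all $t$, which proves (ii).

Differentiating $t'\mapsto\phi_{t-t'}(x(t'))$ gives Alekseev's formula
\[
x(t)-\phi_t(x(0))=\int_0^tD\phi_{t-t'}(x(t'))\,g(x(t'))\,w(t')\,dt' .
\]
The norm of the integrand is at most $\lambda\one_{\{w\neq0\}}$, so (iii) follows from \eqref{eq:total}. Finally, for a solution on $\orb$, the vector $gw$ is parallel to $F$. If $\orb\cap E=\emptyset$, this forces $w=0$. \qed

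\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}
Suppose the claim fails. Then there are $\nu_i\to0$ and corresponding solutions from $K$ whose errors first equal $\varepsilon$ at times $t_i\le T$. Up to these times the solutions lie in $\cK$ and are uniformly Lipschitz, so a subsequence converges uniformly. We use the standard fact that uniform limits of $\nu_i$-approximate solutions of an upper semicontinuous inclusion with compact convex values are solutions \cite[\S7]{filippov}. The limit is thus a Krasovskii solution in $\cK$, for some admissible perturbation, whose error reaches $\varepsilon$. This is a contradiction.

For the last claim, mollify $v$ at a scale below $\nu$ and multiply by a cutoff equal to $1$ on $\cK$. \qed

\subsection{Proof of Theorem~\ref{th:class}}\label{pf:class}
In (a) and (b), fix $K$, $T$ and $\varepsilon$. Shrink $\varepsilon$ so that the set $\cK$ of Lemma~\ref{lem:smooth} lies in $\Omega_F$. By that lemma, it suffices to find a discontinuous feedback that makes the error as small as desired while the solution is in $\cK$ and $t\le T$.

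\paragraph{Part (a).} Let $\Omega\supset\cK$ be open and relatively compact in $\Omega_F$. Choose $\tilde k$ as in Proposition~\ref{prop:neg}(c), so small that $\|\tilde k\|\le(\mu-\Delta_M)/2$ and $F+g\tilde k\ne0$ on $\Omega$. Apply Theorem~\ref{th:main} to $k+\tilde k$, with $V_0=0$, $\lambda=1$, a constant $e$, and the unit-vector gain $\mu_1:=(\mu+\Delta_M)/2$. Then $v:=\tilde k-\mu_1\sigma/\|\sigma\|$ satisfies $\|v\|\le\mu$ and
\[
\int\|v+\Delta\|\,dt\le T\sup_\Omega\|\tilde k\|+(\mu_1+\Delta_M)\,e\,(2+T).
\]
The right-hand side can be made arbitrarily small, and Gronwall's inequality finishes the proof.

\paragraph{Part (b).} The idea is to slide along a fast zigzag, whose length acts as a clock.

\emph{Cells.} Near any point of $\Omega_F$, there are smooth functions $z$, with values in $\R^{m-1}$, and $\tau$, with values in $\R$, such that
\[
L_Fz=0,\qquad L_F\tau=1,\qquad G:=L_g\begin{bmatrix}z\\ \tau\end{bmatrix}\ \text{is invertible}.
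\]
To see this, choose $m$ covectors that are independent on $\range g$ and take the values $0,\dots,0,1$ on $F$, and use a flow box. Such covectors exist whether or not $F\in\range g$.

Cover $\cK$ by finitely many balls carrying such functions, chosen as in Step 1 of Appendix~\ref{pf:main}. On their union $\Omega$, form the cells $O_j$ and the negligible set $\cB$ as before. We omit the index $j$ and work on a fixed compact neighbourhood of $\cK$ in $\Omega$. The letter $C$ denotes constants that depend only on the plant and this cover. The parameters $e,\Lambda,\nu,R,\ell$ are chosen in this order, and the constants in $\bigO(\nu)$ and $\bigO(\ell)$ may depend on earlier ones.

For a constant $e\in(0,1)$, take $h$ from Lemma~\ref{lem:clock} with $a=1$, and let $\cN:=\{L_Fh>1\}$. Choose cutoffs $\beta\prec\theta\prec\theta'\prec\chi$ that vanish near $\cB$, with $\beta=1$ off $\cN$. Also choose $\kappa>0$ and a smooth $2\pi$-periodic function $S$ with $S'\ge-e$ everywhere and $S'\ge1$ wherever $|\cos|\le\kappa$.

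\emph{The zigzag.} Let $\mathbf e_1$ be the first coordinate vector. On each cell put $b:=G^{-1}\mathbf e_1$ and $Y:=gb$, so that $L_Yz=\mathbf e_1$ and $L_Y\tau=0$. Define
\[
\omega:=\Lambda\nu\beta\sin(\tau/\nu),\qquad\hat z:=z-\omega\mathbf e_1,\qquad p:=\frac{L_F\omega}{1-L_Y\omega},\qquad\hat F:=F+pY .
\]
All expressions containing a cutoff are extended by zero across $\cB$. We have $\omega=\bigO(\nu)$ and $L_Y\omega=\bigO(\nu)$, and
\[
p=\Lambda\beta\cos(\tau/\nu)+\bigO(\nu),\qquad L_g\omega=\Lambda\beta\cos(\tau/\nu)L_g\tau+\bigO(\nu).
\]
It follows that $L_{\hat F}\omega=p$, $L_{\hat F}\hat z=0$ and $L_{\hat F}\tau=1$. For small $\nu$, the matrix $\Gamma:=L_g\hat z=L_gz-\mathbf e_1L_g\omega$ has rank $m-1$.

The function $H:=-h+\omega L_Yh-\nu\beta S(\tau/\nu)$ satisfies $|H|\le e+\bigO(\nu)$ and
\[
L_{\hat F}H=-L_Fh-\beta S'(\tau/\nu)+\bigO(\nu)\le2e-\one_Z+\bigO(\nu),
\]
where $Z:=\cN\cup\{x\notin\cN:|\cos(\tau/\nu)|\le\kappa\}$. Apply Lemma~\ref{lem:corr} to $H$ and $\hat z$, with $R$ larger than the constant in \eqref{eq:split}. Put $V:=H+\chi P$ and $\sigma:=(L_gV)\tr$. For small $\nu$, and then small $\ell$, we get
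\[
|V|\le2e,\qquad L_{\hat F}V\le3e-\one_Z .
\]

\emph{The feedback.} Take
\[
v:=pb-2\Delta_M\frac{\sigma}{\|\sigma\|}-4\Delta_M\theta'\frac{\xi}{\|\xi\|},
\]
with each quotient set to zero where its denominator vanishes. At $\xi=0$, the Krasovskii values of the last quotient lie in the unit ball of $\range\Gamma\tr$. With $\hat w:=v+\Delta-pb$, the plant is $\dot x=\hat F+g\hat w$, and $\|\hat w\|\le7\Delta_M$.

On $\supp\theta'$, \eqref{eq:split} gives $\sigma\tr\xi\ge0$, and $\sigma$ is orthogonal to $\range\Gamma\tr$ when $\xi=0$. Hence $\sigma\tr\hat w\le0$ everywhere, and $\dot V\le3e-\one_Z$. The time spent in $Z$ is therefore at most $e(4+3T)$.

On $\supp\theta$ we have $\xi\tr\hat w\le-\Delta_M\|\xi\|$, and $\frac{d}{dt}\hat z=\Gamma\hat w$. By Lemma~\ref{lem:lattice}, applied in each of the finitely many cells, the times at which $x\in\supp\beta$ and $\Gamma\hat w\ne0$ have measure $\bigO(\ell)$.

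\emph{The error.} Put $w':=\hat w-b\,(L_g\omega\,\hat w)$. Since $\dot\omega=p+L_g\omega\,\hat w$, we find
\[
\frac{d}{dt}(x-\omega Y)=F(x)+g(x)w'+\bigO(\nu),\qquad Gw'=\begin{bmatrix}\Gamma\hat w\\ L_g\tau\,\hat w\end{bmatrix}.
\]
There are three cases.
\begin{itemize}
\item If $x\notin\supp\beta$, then $x\in Z$ and $\|w'\|=\|\hat w\|\le C$.
\item If $x\in\supp\beta$ and $\Gamma\hat w=0$, then $\|w'\|\le C|L_g\tau\,\hat w|\le C$. If also $x\notin Z$, the first row of $\Gamma\hat w=0$ reads
\[
L_gz_1\,\hat w=\Lambda\cos(\tau/\nu)\,L_g\tau\,\hat w+\bigO(\nu),
\]
and so $\|w'\|\le C/(\Lambda\kappa)+\bigO(\nu)$.
\item The remaining times have measure $\bigO(\ell)$, and $w'$ is bounded independently of $\ell$.
\end{itemize}
Altogether,
\[
\int\|w'\|\,dt\le Ce(1+T)+\frac{CT}{\Lambda\kappa}+\bigO(\nu)+\bigO(\ell).
\]
As $\omega Y=\bigO(\nu)$, the defect $x(t)-x(0)-\int_0^tF(x)\,dt'$ can be made uniformly as small as desired. Gronwall's inequality finishes the proof.

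\paragraph{Part (c).} Let $x_0\in\Omega_F$ be driftless. The ring of analytic germs at $x_0$ is Noetherian. Hence the ideal generated by $\cR$ is generated by the entries of a finite vector $\rho$ of members of $\cR$, which we take to include all the minors. On a small closed ball $U$ about $x_0$, we then have $L_{g_i}\rho=A_i(x)\rho$ with analytic matrices $A_i$.

Write $f=gg^\dagger f+f^\perp$. By the Cauchy--Binet formula, $\|f^\perp\|^2\det(g\tr g)$ is the sum of the squared minors, so $\|f^\perp\|\le C\|\rho\|$ on $U$. Along any trajectory in $U$ with bounded input, $\|\dot\rho\|$ is therefore bounded by a constant times $\|\rho\|$. Since $\rho(x_0)=0$, trajectories from $x_0$ stay in $E$ while they stay in $U$. (If $m=n$, this is trivial.) Under $u=k+v$, they obey
\begin{equation}\label{eq:driftless}
\dot x=g(x)\big(p(x)+\Delta\big),\qquad p:=g^\dagger F+v .
\end{equation}

\emph{Finite gain.} Let $p_M:=\mu+\max_U\|g^\dagger F\|$ and $\kappa:=\min\{1/2,\Delta_M/p_M\}$. Choose $T$, independently of $v$, so small that all solutions from $x_0$ remain in $U$ on $[0,T]$ and $t\mapsto\phi_t(x_0)$ is injective there. Let $x(\cdot)$ be the solution with $\Delta=0$. By \eqref{eq:driftless}, $t\mapsto x((1-\kappa)t)$ is the solution for the admissible perturbation $\Delta(t)=-\kappa p(x((1-\kappa)t))$. Applying \eqref{eq:rec} to both solutions gives
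\[
\|\phi_T(x_0)-\phi_{(1-\kappa)T}(x_0)\|\le2\varepsilon,
\]
which is false for small $\varepsilon$.

\emph{One input, any gain.} By \eqref{eq:driftless}, trajectories in $U$ move along the integral curve of $g$ through $x_0$. With its parameter $y$ as coordinate, they satisfy $\dot y=p(y)+\Delta$ and $y(0)=0$. After reversing $y$ if necessary, the nominal solution $y_\star$ is strictly increasing, and it lies in the interior of $U$ on some interval $[0,T]$. For $U$ and $\varepsilon$ small, \eqref{eq:rec} keeps the solutions in $U$ and implies $|y-y_\star|\le C\varepsilon$, with $C$ independent of $v$.

The solution for $\Delta\equiv-\Delta_M$ thus reaches a point $L$ with $0<L\le y_\star(T)+1$ at time $T$. Hence $p>\Delta_M$ on $[0,L]$ and $T=\int_0^L dy/(p-\Delta_M)$. The solution for $\Delta\equiv\Delta_M$ reaches $L$ at the time
\[
T_+=\int_0^L\frac{dy}{p+\Delta_M}\le\frac{T}{1+2\Delta_MT/L},
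\]
by Jensen's inequality for the concave function $r\mapsto r/(1+2\Delta_Mr)$. So $T-T_+$ has a positive lower bound independent of $v$ and $\varepsilon$, whereas $y_\star(T)-y_\star(T_+)\le2C\varepsilon$. This is a contradiction for small $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}
Suppose that $p\tr v>-d$ on the ball of radius $r:=C\varepsilon$ about $x_0$, and take $\Delta\equiv\Delta_Mp$. Let $C_1$ bound the speeds of the perturbed and nominal solutions near $x_0$. Both solutions stay in the ball up to the time $t_1:=r/C_1$, which is at most $T$ for small $\varepsilon$. During this time $p\tr w>\Delta_M-d$, and so
\[
p\tr g^\dagger(x_0)\big(x(t_1)-\phi_{t_1}(x_0)\big)\ge t_1\big(\Delta_M-d-\bigO(r)\big).
\]
By \eqref{eq:rec}, the left-hand side is at most $\|g^\dagger(x_0)\|\varepsilon$. This is impossible if $C>2C_1\|g^\dagger(x_0)\|/(\Delta_M-d)$ and $\varepsilon$ is small. \qed

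\subsection{Proof of Corollary~\ref{cor:mech}}\label{pf:mech}
By Proposition~\ref{prop:neg}(a), Theorem~\ref{th:main} applies on $\Omega_F$. Take $V_0=0$, $e\equiv\varepsilon$ and $\lambda:=1+M\|g\|/\|F\|$. Along a solution in $\Omega_F$,
\[
\Big|\frac{d}{dt}\ln\|F\|\Big|\le\|DF\|\big(1+\lambda\one_{\{w\ne0\}}\big).
\]
By \eqref{eq:budget}, a solution on a compact time interval can therefore neither reach nor leave $\{F=0\}$. If it lies in $\Omega_F$, the claim follows from \eqref{eq:budget}. Otherwise $\dot q\equiv0$, so the solution is a nominal equilibrium and $w=0$ almost everywhere. \qed

\end{document}
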